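# Distinguishing cause from effect with HSIC: a short consistency proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two variables can be observed but not manipulated, the direction of causation may still be recoverable if the noise is additive. A standard method regresses each variable on the other and prefers the direction in which the residuals depend less on the input, as measured by the Hilbert–Schmidt Independence Criterion (HSIC). Mooij et al. (2016) proved this method consistent by combining a perturbation bound for Gram matrices with a large deviation inequality. We give a proof that needs neither. After a normalization, the mean squared error of the score is the expectation of one fixed function of eight randomly selected data points, and Slutsky's lemma shows that it tends to zero. The proof covers both data splitting and data recycling, and it weakens the assumptions on the kernels. We also deduce consistency for bandwidths chosen by the median heuristic.

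## 1. Introduction

Predicting the result of an intervention requires knowing which variable is the cause, and experiments that would settle this are often unavailable. For two variables, Hoyer et al. (2009) proposed to exploit an asymmetry of the joint distribution: if the effect is a function of the cause plus independent noise, then typically no such representation exists in the opposite direction. Their method looks for this asymmetry by applying HSIC (Gretton et al., 2005) to regression residuals. Peters et al. (2014) treat the multivariate case, and Kpotufe et al. (2014) prove consistency of a variant based on entropies.

Consistency of the HSIC-based method is the main theorem of Mooij et al. (2016). The difficulty is that all predicted residuals depend on one fitted function, so they are not an i.i.d. sample. The original proof deals with this in two stages. First, a Lipschitz estimate for centered Gram matrices compares the score with the one that the true residuals would give. Second, the large deviation bound of Gretton et al. (2005, Theorem 3), which rests on a bias calculation and Hoeffding's inequality for U-statistics, shows that the latter score converges.

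The later treatments that we know retain this division. Pfister et al. (2018, Appendix E) extend the Lipschitz estimate to several variables. Behnam and Wang (2026, Appendix E.2) use a shorter, entrywise estimate in a conditional independence setting. Böttcher (2019) transfers consistency from a V-statistic to a uniformly perturbed one. In each case, convergence of the unperturbed statistic is a separate ingredient. For exactly observed data, that ingredient can also be obtained from weak convergence of empirical measures (Janson, 2019; Dehling et al., 2023).

Our contributions are the following:

- We prove the theorem by a single second moment calculation on the predicted residuals themselves. It uses no Lipschitz estimate, concentration inequality or law of large numbers.
- We remove the assumptions that the kernels are non-negative and Lipschitz continuous. Boundedness and continuity suffice.
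- We extend the theorem to the median heuristic, a case that Mooij et al. (2016) use in experiments but leave unproved.

The device behind the proof is classical: to show that an average over a random choice concentrates, make the choice twice and show that the two outcomes become independent. It appears in Hoeffding's (1952) condition for permutation distributions (see also Chung and Romano, 2013) and in the theory of propagation of chaos (Sznitman, 1991, Proposition 2.2). Our observation is that it fits this problem exactly, because the hypothesis on the regression method is a statement about a randomly chosen residual.

After fixing the setting, we describe the method and state the theorem in Section 2. Section 3 compares the proofs. Appendix A contains the proof, and Appendix B treats adaptive bandwidths.

### 1.1 Problem setting

Let $X,Y$ be real random variables. We are given training data $\mathcal D_N=\{(X_n,Y_n)\}_{n=1}^N$ and test data $\mathcal D_N'=\{(X_n',Y_n')\}_{n=1}^N$, each an i.i.d. sample from $\mathbb P_{X,Y}$. The two samples are independent in the *data splitting* scenario and identical in the *data recycling* scenario. The task is to choose between $X\to Y$ and $Y\to X$. A procedure is *consistent* if its probability of choosing correctly tends to one as $N\to\infty$.

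All functions are Borel measurable, and kernels are symmetric and positive semidefinite. We assume that the regression functions that we estimate exist. We write
$$f_Y(x):=\mathbb E(Y\mid X=x),\qquad f_X(y):=\mathbb E(X\mid Y=y),$$
and call $E_Y:=Y-f_Y(X)$ and $E_X:=X-f_X(Y)$ the true residuals.

## 2. Additive Noise Models

In this section we recall the model and the method, using the terminology of Mooij et al. (2016).

### 2.1 Theory

**Definition 1.** The distribution $\mathbb P_{X,Y}$ satisfies an **additive noise model (ANM)** $X\to Y$ if $Y=f(X)+U$ for some function $f$, where $X$ and $U$ are independent and have densities, and $U$ has finite mean.

An ANM in either direction implies that $(X,Y)$ has a joint density. The following characterization also appears in Mooij et al. (2016); we include its proof for completeness.

**Lemma 2.** *Let $(X,Y)$ have a joint density. Then $\mathbb P_{X,Y}$ satisfies an ANM $X\to Y$ if and only if $E_Y$ is independent of $X$.*

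**Proof.** Under the model, $E_Y=U-\mathbb EU$, which is independent of $X$. Conversely, independence gives $\mathbb E|E_Y|=\mathbb E(|E_Y|\mid X)<\infty$. The pair $(X,E_Y)$ has a density because $(x,y)\mapsto(x,y-f_Y(x))$ preserves Lebesgue measure. Hence $Y=f_Y(X)+E_Y$ is an ANM. ∎

### 2.2 Estimation methods

Lemma 2 suggests comparing the dependence between input and residual in the two directions. For kernels $k,l$ on $\mathbb R$ and vectors $\mathbf u,\mathbf v\in\mathbb R^N$ with $N\ge2$, the **empirical HSIC** is
$$\widehat{\mathrm{HSIC}}_{k,l}(\mathbf u,\mathbf v):=(N-1)^{-2}\operatorname{tr}(KHLH),$$
where $K_{ij}=k(u_i,u_j)$, $L_{ij}=l(v_i,v_j)$ and $H_{ij}=\delta_{ij}-1/N$.

> **Algorithm 1** (ANM-HSIC).
> 1. Fit estimates $\hat f_Y,\hat f_X$ of $f_Y,f_X$ to $\mathcal D_N$.
> 2. With $\mathbf x'=(X_n')_{n=1}^N$ and $\mathbf y'=(Y_n')_{n=1}^N$, form the predicted residuals $\hat{\mathbf e}_Y=\mathbf y'-\hat f_Y(\mathbf x')$ and $\hat{\mathbf e}_X=\mathbf x'-\hat f_X(\mathbf y')$.
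> 3. Compute $\hat C_{X\to Y}=\widehat{\mathrm{HSIC}}_{k,l}(\mathbf x',\hat{\mathbf e}_Y)$ and $\hat C_{Y\to X}=\widehat{\mathrm{HSIC}}_{l,k}(\mathbf y',\hat{\mathbf e}_X)$.
> 4. Return the direction with the smaller score, or no decision if the scores are equal.

Consistency requires one condition on the regression method and one on the kernels.

**Definition 3.** A regression method is **suitable** for regressing $Y$ on $X$ if
$$\lim_{N\to\infty}\mathbb E\left(\frac1N\sum_{n=1}^N\big|\hat f_Y(X_n')-f_Y(X_n')\big|^2\right)=0,\tag{1}$$
where the expectation is over both samples.

A bounded kernel $\kappa$ is **characteristic** if the embedding $P\mapsto\mu_P:=\int\kappa(\cdot,z)\,dP(z)$ of probability measures into its reproducing kernel Hilbert space is injective. We write $k\cdot l$ for the kernel $k(u,u')\,l(v,v')$ on $\mathbb R^2$.

**Theorem 4.** *Suppose that $\mathbb P_{X,Y}$ satisfies an ANM in exactly one of the two directions. Let $k,l$ be bounded continuous kernels such that $k\cdot l$ is characteristic, and let the regression method be suitable in both directions. Then Algorithm 1 is consistent for the direction of the ANM, under both data splitting and data recycling.*

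**Proof.** See Appendix A. The idea is that a few randomly selected pairs of input and predicted residual behave asymptotically like independent copies of the input and true residual. Eight such pairs determine the mean squared error of the score. ∎

For $k=l$, this contains the main theorem of Mooij et al. (2016, Section 2.2.1). For general $k,l$, it contains the two-kernel version in their Appendix A.3. Both of those assume non-negative, Lipschitz-continuous kernels.

## 3. Discussion and Conclusion

Earlier proofs control regression error and sampling error by separate results. In ours, the sampling error is handled by noting that eight random indices are usually distinct, and the regression error by reading (1) as a statement about one random index. Slutsky's lemma combines the two observations and is the only limit theorem we import.

One could shorten the original proof by replacing its large deviation bound with a variance calculation for the true residuals, but the perturbation estimate would still be needed. Our argument shows that the second moment calculation can be done directly on the predicted residuals, so that it covers both stages. Convergence of the ordinary empirical HSIC is the special case without regression error.

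The shorter proof gives no rate of convergence. Like the original, it also does not calibrate a test of the additive noise hypothesis; see Wornbard et al. (2026) for inference with estimated residuals. Neither is needed to choose between the two directions.

## Appendix A. Consistency Proof of ANM-HSIC

Section A.1 recalls standard algebra of HSIC, Section A.2 contains the new argument, and Section A.3 completes the proof of Theorem 4. We use **Slutsky's lemma** in the following form (van der Vaart, 1998, Theorem 2.7): if $W_N\to W$ in distribution in $\mathbb R^d$ and $\hat W_N-W_N\to0$ in probability, then $\hat W_N\to W$ in distribution.

### A.1 HSIC as an average over quadruples

For bounded kernels $k,l$ and points $z_j=(u_j,v_j)$, define (cf. Gretton et al., 2008)
$$h(z_1,z_2,z_3,z_4):=k(u_1,u_2)\,\big[\,l(v_1,v_2)-2\,l(v_1,v_3)+l(v_3,v_4)\,\big].$$

**Definition 5.** The **population HSIC** of $(U,V)$ is
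$$\mathrm{HSIC}_{k,l}(U,V):=\mathbb E\,h(Z_1,Z_2,Z_3,Z_4),$$
where the $Z_j$ are independent copies of $(U,V)$.

The three terms of $h$ give the three terms of the usual definition. For the empirical HSIC, multiplying out the centering matrices and using the symmetry of $K$ and $L$ gives
$$\operatorname{tr}(KHLH)=N^{-2}\sum_{i,j,q,r}K_{ij}\,(L_{ij}-2L_{iq}+L_{qr}).$$
Therefore
$$\widehat{\mathrm{HSIC}}_{k,l}(\mathbf u,\mathbf v)=\Big(\frac N{N-1}\Big)^2\cdot\frac1{N^4}\sum_{i,j,q,r=1}^N h(z_i,z_j,z_q,z_r).\tag{2}$$

The next fact is well known (Fukumizu et al., 2008).

**Lemma 6.** *If $k\cdot l$ is characteristic, then $\mathrm{HSIC}_{k,l}(U,V)\ge0$, with equality if and only if $U$ and $V$ are independent.*

**Proof.** Take $P=\mathbb P_{U,V}$ and $Q=\mathbb P_U\otimes\mathbb P_V$. By the reproducing property, $\langle\mu_P,\mu_Q\rangle=\iint(k\cdot l)\,dP\,dQ$, and similarly for the pairs $(P,P)$ and $(Q,Q)$. So the three terms of $\mathbb Eh$ are $\|\mu_P\|^2$, $-2\langle\mu_P,\mu_Q\rangle$ and $\|\mu_Q\|^2$. Their sum is $\|\mu_P-\mu_Q\|^2$, which vanishes exactly when $P=Q$. ∎

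### A.2 Consistency of HSIC with predicted residuals

The following result contains the convergence theorem in Appendix A.3 of Mooij et al. (2016). As in that theorem, no ANM is assumed and $k$ need not be continuous.

**Theorem 7.** *Let $k,l$ be bounded kernels, with $l$ continuous. If the regression method is suitable for regressing $Y$ on $X$, then in either scenario*
$$\widehat{\mathrm{HSIC}}_{k,l}(\mathbf x',\hat{\mathbf e}_Y)\longrightarrow\mathrm{HSIC}_{k,l}(X,E_Y)$$
*in $L_2$, and hence in probability.*

**Proof.** Write
$$Z_n:=\big(X_n',\,Y_n'-f_Y(X_n')\big),\qquad \hat Z_n:=\big(X_n',\,Y_n'-\hat f_Y(X_n')\big).$$
The $Z_n$ are independent copies of $(X,E_Y)$. Let $\theta:=\mathrm{HSIC}_{k,l}(X,E_Y)$, and let $V_N$ be the average of $h(\hat Z_i,\hat Z_j,\hat Z_q,\hat Z_r)$ over all $N^4$ quadruples. By (2), it suffices to show that $\mathbb E(V_N-\theta)^2\to0$.

Draw indices $I_1,\dots,I_8$ uniformly from $\{1,\dots,N\}$, independently of each other and of everything else, and put
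$$g(z_1,\dots,z_8):=\big(h(z_1,\dots,z_4)-\theta\big)\big(h(z_5,\dots,z_8)-\theta\big).$$
Writing out the square gives
$$\mathbb E(V_N-\theta)^2=\mathbb E\,g(\hat Z_{I_1},\dots,\hat Z_{I_8}).\tag{3}$$
We make two observations.

**(a)** The indices are distinct with probability at least $1-\binom82/N$. Conditionally on this event, $(Z_{I_1},\dots,Z_{I_8})$ has the distribution of $(Z_1,\dots,Z_8)$.

**(b)** For each $j$, the quantity $\mathbb E\|\hat Z_{I_j}-Z_{I_j}\|^2$ equals the expectation in (1), so it tends to zero.

Now $g$ is a bounded continuous function of the ten numbers
$$w(z_1,\dots,z_8):=\big(k(u_1,u_2),\,k(u_5,u_6),\,v_1,\dots,v_8\big).$$
(To make it bounded on all of $\mathbb R^{10}$, clip the first two at $\pm\sup|k|$.) By (a), $w(Z_{I_1},\dots,Z_{I_8})$ converges in distribution to $w(Z_1,\dots,Z_8)$. Replacing each $Z_{I_j}$ by $\hat Z_{I_j}$ leaves the first two numbers unchanged and, by (b), changes the other eight by amounts that tend to zero in probability. By Slutsky's lemma, the right-hand side of (3) therefore tends to
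$$\mathbb E\,g(Z_1,\dots,Z_8)=\big(\mathbb E\,h(Z_1,\dots,Z_4)-\theta\big)^2=0.\qquad∎$$

The proof makes no use of the relation between training and test data, so it covers both scenarios. The map $w$ serves only to allow discontinuous $k$. For the continuous kernels of Theorem 4, one can apply Slutsky's lemma directly to $(\hat Z_{I_1},\dots,\hat Z_{I_8})$.

### A.3 Consistency of ANM-HSIC

**Proof of Theorem 4.** Swapping coordinates shows that $l\cdot k$ is also characteristic, so by symmetry we may assume that the ANM is $X\to Y$. By Lemma 2, $E_Y$ is independent of $X$, whereas $E_X$ is not independent of $Y$. Lemma 6 gives
$$\mathrm{HSIC}_{k,l}(X,E_Y)=0<\mathrm{HSIC}_{l,k}(Y,E_X).$$
By Theorem 7, applied in each direction, $\hat C_{X\to Y}$ and $\hat C_{Y\to X}$ converge in probability to these two numbers. Hence $\mathbb P(\hat C_{X\to Y}<\hat C_{Y\to X})\to1$. ∎

## Appendix B. Adaptive kernel bandwidths

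This extension is not needed for Theorem 4. Let $\kappa_\ell(s,t):=\exp(-(s-t)^2/\ell^2)$. The **median heuristic** takes $\hat\ell(\mathbf u)$ to be the median of the nonzero distances $|u_i-u_j|$ with $i<j$, or $1$ if there are none. Every product $\kappa_\ell\cdot\kappa_{\ell'}$ is a Gaussian kernel on $\mathbb R^2$, and Gaussian kernels are characteristic (Sriperumbudur et al., 2010).

**Corollary 8.** *Under the assumptions of Theorem 4 on the distribution and the regression method, Algorithm 1 remains consistent if each pair $(\mathbf u,\mathbf v)$ of inputs and predicted residuals is scored by $\widehat{\mathrm{HSIC}}_{\kappa_{\hat\ell(\mathbf u)},\kappa_{\hat\ell(\mathbf v)}}(\mathbf u,\mathbf v)$.*

**Proof.** We first confine the bandwidths to a compact interval. Fix $\epsilon>0$. Let $\mathbf u$ be any of $\mathbf x',\mathbf y',\hat{\mathbf e}_Y,\hat{\mathbf e}_X$, and let $U_1,U_2$ be independent copies of the corresponding variable $X,Y,E_Y$ or $E_X$. These variables have densities, so there are $0<a<b$ such that $\mathbb P(|U_1-U_2|\notin(a,b))<\epsilon$ in all four cases.

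By (a), (b) and Slutsky's lemma, $(u_{I_1},u_{I_2})\to(U_1,U_2)$ in distribution. By the portmanteau theorem for closed sets, the expected fraction of ordered pairs $(i,j)$ with $|u_i-u_j|\notin(a,b)$ is eventually below $\epsilon$. By Markov's inequality, that fraction is then below $1/2$ with probability at least $1-2\epsilon$, in which case $\hat\ell(\mathbf u)\in(a,b)$. So for large $N$, all four bandwidths lie in $[a,b]$ with probability at least $1-8\epsilon$.

Next, $0\le\kappa_\ell\le1$ and $|\partial\kappa_\ell/\partial\log\ell|\le2/e$. By Definition 5 and (2), the population and empirical HSIC are therefore Lipschitz in $(\log\ell,\log\ell')$, with a constant independent of $N$ and of the data. Applying Theorem 7 on finite grids of arbitrarily small mesh shows that both scores converge in probability uniformly over $(\ell,\ell')\in[a,b]^2$.

By Lemmas 2 and 6, the limit is identically zero in the direction of the ANM. In the other direction it is positive and continuous, hence bounded away from zero on $[a,b]^2$. The limit superior of the error probability is thus at most $8\epsilon$, and $\epsilon$ was arbitrary. ∎
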